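# A Short Proof of the Limitations of Non Model-Based Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Moses and Ullman showed that a function of a single image cannot tell 3-D objects apart if it is invariant to viewing position for all of them. Here objects are finite sets of points, seen in orthographic projection without occlusion. They also showed that errors do not help, provided that each object has a neighborhood whose errors together occupy less than about 14% of the viewing directions. We give short proofs of both parts of this theorem. The first part follows by applying one identity twice. The second follows by taking three correct viewing directions as coordinate axes. This requires no geometric estimates, and it replaces 14% by any fraction below 100%. The same method handles the objects close to a prototype, and grey level images of unoccluded Lambertian patches.

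## 1 Introduction

An object produces different images from different viewing positions. One way to recognize it would be to compute a quantity that all these images share, using a rule chosen before the objects are known. Moses & Ullman (1991) call such a scheme *non model-based*, and prove that it cannot work for general 3-D objects. This paper gives a simpler proof of their theorem.

We use their setting. An *object* is a list $X=(p_1,\dots,p_n)$ of $n\ge1$ points in space, and so is a point of $R^{3n}$. Repetitions are allowed. An *image* of $X$ is the set obtained by orthographic projection of its points onto an image plane, possibly followed by scaling. (For fixed $n$, the proofs also apply if the image points keep their labels.) A *recognition function* is any function $f$ on images. We assume nothing about its range, continuity or measurability. It is *consistent* on an object if it takes one value on all images of that object.

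The theorem has two parts. First, a function that is consistent on all objects is constant. Second, if the function may err on about 14% of the viewing directions, in the sense recalled in Section 3, then all $n$-point objects still have the same correct value.

Moses and Ullman prove the first part by turning one object into another, one point at a time. Each step has its own viewing direction, chosen to hide the change, and a further step deals with objects of different sizes. For the second part this chain must be repaired, since the function may err in exactly the directions that the chain needs. The repair (their Appendix 2) uses a reduction by scaling, a compactness argument, two arguments about solid angles, and an iteration controlled by a trigonometric estimate.

The first part was found independently by Burns *et al.* (1990) and by Clemens & Jacobs (1990). Christian *et al.* (2020) prove a version for rational functions under perspective projection. The closest work in method is that of Ullman & Basri (1989), who treat each coordinate of an image as a vector in $R^n$, and that of Jacobs (1992), who represents the images of an object by two lines in two high-dimensional spaces and uses this to decide when invariants exist. We borrow the coordinate vectors, but need no description of the set of all images of an object.

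Our starting point is the familiar fact that an image is unchanged when *all* the points move, each by its own amount, along the viewing direction. The directions therefore need not be fitted to the objects. Any three independent directions will do, so we can choose them where the function is correct, and there is no chain to repair.

Sections 2 and 3 prove the two parts of the theorem, independently of each other. The calculation in Section 2 is short enough that it may have been noticed before, although we know of no source for it. The main simplification is in Section 3. Sections 4 and 5 recover two companion results of Moses and Ullman.

## 2 Functions consistent under change of viewing position

Collect the coordinates of the points into vectors $x,y,z\in R^n$. An object is then a triple $(x,y,z)$, and an image is given by a pair $(x,y)$.

**Claim 1:** A recognition function that is consistent on all objects takes the same value on all images.

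**Proof:** A cyclic permutation of the axes is a rotation, so $(x,y)$ and $(y,z)$ are both images of the object $(x,y,z)$. Hence $f(x,y)=f(y,z)$ for all $x,y,z\in R^n$. Write any two images as $(x,y)$ and $(x',y')$, repeating points if necessary so that the lists have equal length. Then

$$f(x,y)=f(y,x')=f(x',y').\qquad\square$$

A non model-based scheme uses the same function whatever objects it is given. If it is to be consistent on arbitrary objects, Claim 1 applies, and the scheme distinguishes none of them.

The proof links any two images through two objects, $(x,y,x')$ and $(y,x',y')$. For labeled images with $n\ge5$, one object is not enough in general. The coordinate vectors of all images of an object lie in the span of its own three coordinate vectors and $\mathbf 1=(1,\dots,1)$, whereas $x,y,x',y',\mathbf 1$ can be linearly independent.

## 3 Functions that make errors

### 3.1 Errors on a set of viewing directions

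Fix $n$. Each object $X$ now has a *correct value* $F(X)$, which $f$ may fail to return from some directions. For each direction $u$ on the unit sphere, fix a scaled orthographic projection $P_u$ along $u$. The *error set* of $X$ is

$$E(X)=\{u: f(P_uX)\ne F(X)\}.$$

One could instead count $u$ as an error whenever any image along $u$ is misread, at any scale, position or orientation in the image plane. This only enlarges the error sets, so the claim below covers that convention too.

Following Moses and Ullman, we pool the errors of nearby objects. Let $U(X,\epsilon)$ be the open ball of radius $\epsilon$ about $X$ in $R^{3n}$. Let $\Phi(X,\epsilon)$ be the fraction of the sphere covered by

$$\bigcup_{Y\in U(X,\epsilon)}E(Y),$$

using outer measure if this set is not measurable. Their hypothesis is that every $X$ has an $\epsilon>0$ for which $\Phi(X,\epsilon)$ is below about $0.14$. The erroneous values of $f$ are arbitrary, so their conclusion that the function is trivial means that $F$ is constant. This is contained in the case $S=R^{3n}$ of the following claim.

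**Claim 2:** Let $S\subseteq R^{3n}$ be open and connected. Suppose that every $X\in S$ has a ball $U(X,\epsilon)\subseteq S$ with $\Phi(X,\epsilon)<1$. Then $F$ is constant on $S$.

**Proof:** Fix $X$ and such a ball $U$. Since $\Phi(X,\epsilon)<1$ and a great circle has zero area, the directions that are correct for every object in $U$ do not all lie on one great circle. Choose three of them, $u,v,w$, that are linearly independent.

Write the points of an object $Y$ as $a_iu+b_iv+c_iw$. The vectors $a,b,c\in R^n$ form a linear coordinate system on $R^{3n}$, so $U$ contains an open box $A\times B\times C$ about $X$ in these coordinates.

On this box $F(Y)=f(P_uY)$, and the image $P_uY$ does not depend on $a$. Hence $F$ does not depend on $a$ there. Viewing along $v$ and $w$ shows in the same way that it does not depend on $b$ or $c$. For any two objects in the box, therefore,

$$F(a,b,c)=F(a',b,c)=F(a',b',c)=F(a',b',c').$$

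Thus $F$ is locally constant. Since $S$ is connected, $F$ is constant. □

The constant is also independent of $n$, provided that the hypothesis holds on $R^{3n}$ for every $n$ and that $F$ depends only on the set of points. Indeed, a single point listed $n$ times belongs to $R^{3n}$. If objects are required to have $n$ distinct points, Claim 2 still applies for each $n$, since these objects form a connected open set (Appendix 1).

The bound on $\Phi$ was used only to find three independent directions that are correct throughout a neighborhood. Appendix 2 shows that neither the independence nor the neighborhood can be omitted.

### 3.2 Values that are only approximately equal

Moses and Ullman also consider functions whose values vary somewhat over the images of an object, and are turned into a decision by a threshold rule $\tau$. As in their paper, this case reduces to the previous ones, because $\tau\circ f$ is itself a recognition function. If it is consistent on all objects, or if its errors satisfy the hypothesis of Claim 2, then the correct decision is the same for all the objects concerned.

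## 4 Objects close to a prototype

Suppose that $f$ is only required to be consistent on a ball in $R^{3n}$ centered at a prototypical object. If the ball is open, apply Claim 2 with empty error sets. It shows that $f$ has one value on all images of all objects in the ball.

The same holds for a closed ball of positive radius. An object on the boundary has a point that differs from the corresponding point of the prototype. Moving the first point to the second gives an object in the open ball, and leaves unchanged the image taken along the direction of the move.

## 5 Grey level images

Now let each point $p_i$ carry a small Lambertian patch with unit normal $N_i$ and albedo $0<\rho_i\le1$, and put $m_i=\rho_iN_i$. A distant light is a nonzero vector $L$ whose length is its intensity. The image records the projected position of each patch and its grey level $\max(0,L\cdot m_i)$. As in the model of Moses and Ullman, every patch appears in every image and there are no cast shadows.

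**Claim 3:** In this model, a function that is consistent on all $n$-patch objects, over all viewing positions and lights, takes the same value on all their images.

**Proof:** Let $F(X,m)$ be the value on the object with positions $X=(x,y,z)$ and patch vectors $m=(m_1,\dots,m_n)$. The view along a coordinate axis does not depend on the corresponding coordinate vector. Hence $F$ does not depend on $x$, $y$ or $z$, and we may write it as $F(m)$.

Let $e_1,e_2$ be the first two standard basis vectors. Given $m$ and $m'$, put

$$m_i''=\tfrac12\,(e_1\cdot m_i,\ e_2\cdot m_i',\ 1).$$

This vector is nonzero and has length less than 1, so it defines a patch. The grey levels of $m''$ under the light $2e_1$ are those of $m$ under $e_1$. Its grey levels under $2e_2$ are those of $m'$ under $e_2$. Hence $F(m)=F(m'')=F(m')$. □

The proof works equally well if the albedo is unrestricted. The idea of explaining two images by one Lambertian object under two lights is taken from Chen *et al.* (2000). Soatto (2011, Theorem 19) gives a related proof by linear algebra.

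## 6 Conclusion

For finite point objects in orthographic projection without occlusion, we have given short proofs of the following statements:

- A function that is consistent on all objects is constant. Two auxiliary objects suffice, whatever the number of points.
- If every $n$-point object has a neighborhood whose pooled errors cover less than the full measure of the viewing sphere, then all $n$-point objects have the same correct value. The same holds within any connected open class.

Both rest on the fact that a value read from one view cannot depend on depth along that view. Three independent views leave it nothing to depend on.

## Appendix 1

We check that the objects with $n$ distinct points form a connected open set. They are the complement in $R^{3n}$ of the finitely many subspaces $V_{ij}=\{p_i=p_j\}$, $i<j$, each of codimension 3. The set is therefore open.

Given $X$ and $Y$ in it, choose $Z$ outside all the proper subspaces $\mathrm{span}(V_{ij},X)$ and $\mathrm{span}(V_{ij},Y)$. If $(1-t)X+tZ$ were in $V_{ij}$ for some $t>0$, then $Z$ would be in $\mathrm{span}(V_{ij},X)$. So the segment from $X$ to $Z$ stays in the set, and likewise the segment from $Y$ to $Z$. □

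## Appendix 2

We give two examples that mark the limits of the argument in Section 3.

*Coplanar correct directions are not enough.* Let $n\ge2$. For horizontal $u$, let $P_u$ have unit scale and keep the vertical axis upright. Let $f$ be the vertical extent of the image and $F$ the vertical extent of the object. Every horizontal direction is correct for every object, yet $F$ is not constant.

*A bound on each error set separately is not enough.* We use collinearity, a standard nonaccidental property (Lowe 1985). Let $n\ge3$. Let $f$ record whether the image is collinear, and let $F$ record whether the object is collinear. A collinear object is never misread. Any other object contains a triangle, and can be misread only from directions parallel to the plane of that triangle. Every $E(X)$ thus has measure zero, yet $F$ is not constant.
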